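# Low-rank Approximation with Any Fixed Multiplier: The Dual Theorem for Inputs with Independent Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

- The dual theorem of Pan, Zhao and Svadlenka says that a fixed well-conditioned multiplier is likely to produce a close low-rank approximation of a slightly perturbed product of Gaussian matrices. Its proof, and the proofs of its later refinements, use rotational invariance.
- We prove a dual theorem in which the right factor has independent columns with regular low-dimensional marginals. Entries within a column may be dependent. For example, the columns may be samples from any centered log-concave density.
- The left factor, the perturbation and the full-rank multiplier are arbitrary, and no oversampling is required. For $n$ columns, rank $r$ and oversampling $p\ge0$, the perturbation is likely to be amplified by $O(\sqrt{nr/(p+1)})$. For bounded $p$ we prove a matching lower bound for every multiplier.
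- The proof estimates the pseudo-inverse of a random matrix that in general has neither independent rows nor independent columns.

## 1 Introduction

### 1.1 The dual problem and our result in brief

The usual analysis of low-rank approximation by sampling fixes the input $M$ and draws the multiplier $B$ at random [HMT11]. Pan, Zhao and Svadlenka [PZS15, Theorems 1.4 and 4.4] exchanged these roles. They fix $B$, which may be very sparse, and take $M=UV+E$ with Gaussian $U,V$ and small $E$. The product of $V$ with an orthonormal basis for the range of $B$ is again Gaussian, and their estimates rest on this fact.

In a data matrix the columns are often independent observations, but the features of one observation are neither Gaussian nor independent. Multiplication by $B$ then mixes the columns and destroys the only independence available. We show that the dual theorem nevertheless holds, even when $B$ has exactly $r$ columns.

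### 1.2 Some definitions

- All matrices are real. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm.
- $\sigma_j(M)$, $M^+$, $\mathcal R(M)$ and $\kappa(M)$ are the $j$th largest singular value, the pseudo-inverse, the range and the condition number of $M$.
- For a scalar random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.
- Throughout, $1\le r\le l\le n$ and $p=l-r$.
- Positive constants $c,C$ may change from line to line. They depend only on the number $K$ below and on exponents fixed in the statement being proved.

**Definition 1.1.** A random vector $v\in\mathbb R^r$ is *regular*, with constant $K$, if $\mathbb Ev=0$ and its orthogonal projection onto every subspace of dimension between 1 and 7 has a density bounded by $K(1+|x|)^{-20}$.

**Example 1.1.** Every isotropic log-concave vector is regular with an absolute constant (Theorem A.2). This includes Gaussian vectors and uniform distributions on isotropic convex bodies. The multivariate Student distribution with 19 degrees of freedom is regular too. Mixtures of regular distributions with a common $K$ are regular.

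### 1.3 The basic algorithm

**Algorithm 1.1** (range finder, [HMT11, Algorithm 4.1]).

INPUT: An $m\times n$ matrix $M$ and an $n\times l$ multiplier $B$ of rank $l$.

COMPUTATIONS:

1. Form $MB$.
2. Find a matrix $X$ whose columns are an orthonormal basis of $\mathcal R(MB)$.
3. Return $X$ and $X^TM$, which represent $\tilde M=XX^TM$.

The error is $\Delta=\|M-\tilde M\|$.

### 1.4 The amplification factor: basic observations

Let the columns of $Q$ be an orthonormal basis of $\mathcal R(B)$. For an $r\times n$ matrix $V$ with $\operatorname{rank}(VQ)=r$, put
$$\Pi=Q(VQ)^+V,\qquad f=\|\Pi\|,\qquad f_F=\|\Pi\|_F .$$
Then $1\le f\le f_F$. Both numbers depend only on $\mathcal R(B)$ and the row space of $V$. The following theorem, proved by standard arguments, shows that they govern the error.

**Theorem 1.1.** Let $M=UV+E$, where $U$ is any $m\times r$ matrix and $\operatorname{rank}(VQ)=r$.

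(i) For every $E$ we have $\Delta\le f\|E\|$.

(ii) If $3f\|E\|\le\sigma_r(M)$, then $\Delta\le2f\sigma_{r+1}(M)$.

(iii) If $V$ is fixed and $E$ has i.i.d. centered columns with finite second moments, then $\mathbb E\|M-\tilde M\|_F^2\le(1+f_F^2/n)\,\mathbb E\|E\|_F^2$.

(iv) If $l<n$, $m\ge n+r$ and $\operatorname{rank}U=r$, there are perturbations $E\to0$ with $\sigma_{r+1}(M)=\|E\|$ and $\Delta/\|E\|\to f$.

### 1.5 Our dual theorem and its implications

**Theorem 1.2.** Let the columns of the $r\times n$ matrix $V$ be independent and regular with constant $K$. Their distributions may differ. Let $B$ be any fixed $n\times l$ matrix of rank $l\ge r$.

(i) With probability 1, $\operatorname{rank}(VB)=r$. Thus Algorithm 1.1 is exact for $M=UV$.

(ii) For every $0<\theta<1$,
$$\mathbb E f_F^{\theta}\le C_\theta\Big(\frac{nr}{p+1}\Big)^{\theta/2}.$$
Hence, with probability at least $1-C_\theta t^{-\theta}$, the bound
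$$\Delta\le t\sqrt{\frac{nr}{p+1}}\;\|E\|$$
holds for $M=UV+E$, simultaneously for all $m$, $U$ and $E$.

(iii) If $l\ge2r$ and $t\ge1$, then $f\le t\|V\|/\sqrt l$ with probability at least $1-(C/t)^{l/3}$.

Part (ii) is our main result. Since $f$ and $f_F$ depend only on the row space of $V$, it applies with absolute constants to i.i.d. columns having any centered log-concave density.

Theorem 1.1(ii) converts these bounds into bounds relative to $\sigma_{r+1}(M)$ for small perturbations. For noise independent of $V$, Theorem 1.1(iii) gives the likely factor $1+O(r/(p+1))$ in the mean squared Frobenius error. This has the form of the bound for a Gaussian multiplier [HMT11, Theorem 10.5].

For isotropic log-concave columns, part (iii) and Theorem A.2 give $f\le C\sqrt{n/l}$ with probability at least $1-e^{-l}-2e^{-c\sqrt n}$.

**Theorem 1.3.** Under the assumptions of Theorem 1.2, let $n\ge2r$. For every $\delta>0$ there is $c_\delta>0$, depending only on $\delta$ and $K$, such that with probability at least $1-\delta$,
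$$f_F\ge c_\delta\sqrt{\frac{nr}{p+1}}\qquad\text{and}\qquad f\ge c_\delta\frac{\sqrt{nl}}{p+1}.$$

So we determine the order of $f_F$ for every multiplier and every $p$. We determine the order of $f$ for bounded $p$, the range recommended in [PZS15], and also for $l\ge2r$ in the log-concave case.

### 1.6 Related work and what is new

**Dual theorems.** The strongest earlier bound that we know for a fixed multiplier is due to Pan, Luan, Svadlenka and Zhao [PLSZ19, Theorem 5.2]. Besides the conditions in the table, it requires $n>36r$ and a fixed perturbation of small Frobenius norm.

| Result | Right factor $V$ | Columns of $B$ | Order of the error factor |
|---|---|---|---|
| [PZS15], corrected as in Remark 2.1 | Gaussian | $l>r$ | $\kappa(B)\,nl/p$ |
| [PLSZ19] | Gaussian | $l>22(r-1)$ | $\kappa(B)\sqrt{n/l}$ |
| Theorem 1.2(ii) | independent regular columns | $l\ge r$ | $\sqrt{nr/(p+1)}$ |
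| Theorem 1.2(iii) | independent isotropic log-concave columns | $l\ge2r$ | $\sqrt{n/l}$ |

Y. Yang [Y26] studies mean errors when the right singular basis is Haar distributed or has a bounded density with respect to Haar measure. Saibaba and Międlar [SM23] treat non-Gaussian multipliers in the primal setting.

**Random matrices.** The matrix that we must invert is $VQ$. Several special cases are known.

- Rudelson and Vershynin [RV09] treat $Q=I$ with i.i.d. subgaussian entries. F. Yang [Y17] allows a rectangular deterministic factor when $n=O(l)$. Letwin and Polavarapu [LP26] allow an arbitrary invertible square factor. All three assume independent entries.
- Tikhomirov [T20] bounds the Frobenius norm of the inverse of a square matrix with independent rows. This corresponds to $n=l=r$. Definition 1.1 is modeled on his condition on three-dimensional marginals.
- Fernandez, Livshyts and Mui [FLM25] treat isotropic log-concave matrices that are square and unconditional, or have independent columns, or have aspect ratio bounded away from 1. Their last case gives the order in Theorem 1.2(iii) for log-concave columns. A nearly square $VQ$ generally belongs to none of these classes.

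To our knowledge, Theorems 1.2(ii) and 1.3 are new, even for log-concave columns.

**Methods.** Theorem 1.1(i) is a form of the structural bound in [HMT11, Theorem 9.1]. Our main argument is suggested by the Stein–Haff computation of inverse Wishart moments through Gaussian integration by parts [H79]. We replace that identity by inequalities for quadratic polynomials of one column, and apply them to successive coefficients of the characteristic polynomial.

### 1.7 Organization of the paper

- Section 2 proves Theorem 1.1.
- Section 3 contains the inequalities for one column.
- Section 4 proves Theorems 1.2 and 1.3.
- Section 5 states what remains open.
- The Appendix records the results that we quote.

## 2 Proof of Theorem 1.1

Write $V=RT^T$, where $R$ is invertible and $T$ has $r$ orthonormal columns. Then $\Pi=Q(T^TQ)^+T^T$, so
$$f=1/\sigma_r(T^TQ).\tag{2.1}$$
Also $V\Pi=V$, $\Pi^2=\Pi$ and $\mathcal R(M\Pi)\subseteq\mathcal R(MB)$. Therefore
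$$M-\tilde M=(I-XX^T)M(I-\Pi)=(I-XX^T)E(I-\Pi).\tag{2.2}$$

(i) A nonzero projector satisfies $\|I-\Pi\|\le\|\Pi\|$ [S06]. Apply (2.2).

(ii) If $\sigma_r(M)=0$, then $E=0$ and (i) applies. Otherwise let $y$ be a unit vector in the leading $r$-dimensional right singular space of $M$. Then $y=M^Tz$ with $|z|\le1/\sigma_r(M)$. Hence $y$ lies within $\|E\|/\sigma_r(M)\le1/(3f)$ of $\mathcal R(T)$. By (2.1),
$$|Q^Ty|\ge\frac{\sqrt{8/9}}f-\frac1{3f}\ge\frac1{2f}.$$
Now apply (i) and (2.1) to the decomposition of $M$ into its rank-$r$ truncation and the remainder.

(iii) We have $\mathbb E(E^TE)=n^{-1}\mathbb E\|E\|_F^2\,I$ and $\|I-\Pi\|_F^2=n-2r+f_F^2$. Apply (2.2).

(iv) Take $E=\eta\Theta$, where $\Theta^T\Theta=I_n$ and $\Theta^TU=0$. Then $M^TM=V^TU^TUV+\eta^2I$, so $\sigma_{r+1}(M)=\eta$.

The error $\Delta$ is the maximum of $|M^Tz|/|z|$ over nonzero $z\in\mathcal R(M)$ orthogonal to $\mathcal R(MB)$. Substituting $y=M^Tz$ gives
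$$\frac{\eta^2}{\Delta^2}=\min_{|y|=1,\ Q^Ty=0}\eta^2y^T(M^TM)^{-1}y .$$
As $\eta\to0$, the matrix $\eta^2(M^TM)^{-1}$ tends to $I-TT^T$. The minimum therefore tends to
$$1-\|T^T(I-QQ^T)\|^2=\sigma_r(T^TQ)^2=f^{-2}.\qquad\square$$

**Remark 2.1.** The factor printed in [PZS15, Theorem 4.4] tends to zero as $m\to\infty$. Part (iv) shows that this cannot be correct. The proof of Theorem 4.2 there omits a factor $\|M\|$ when it passes from a difference of projectors to the approximation error. For $m\ge2r$, restoring $\|M\|\asymp\sqrt{mn}$ gives the order shown in our table.

## 3 Inequalities for a single column

### 3.1 Quadrics and their spread

In this section $v$ is a regular vector. A *quadric* is a function $P(v)=|y+Sv|^2$ that is not identically zero. It has *spread at least $d$* if $\|S\|_F^2\ge d\|S\|^2$. Every quadric has spread at least 1, and a constant quadric has spread at least $d$ for all $d$.

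Put
$$\bar P=|y|^2+\|S\|_F^2=P(0)+\tfrac12\operatorname{tr}\nabla^2P,$$
and call $P$ *normalized* if $\bar P=1$. For a normalized quadric, write
$$Z=Sv,\quad \rho=|Z|^2,\quad z=\langle y,Z\rangle,\quad \chi=\|S\|_F^2\le1,\quad \beta=|S^Ty|\le\sqrt\chi .$$
Then $P-1=2z+\rho-\chi$.

For every unit vector $w$, regularity gives $\mathbb E\langle w,v\rangle^2\ge c$ and $\mathbb E\langle w,v\rangle^{16}\le C$. By the singular value decomposition of $S$ and Minkowski's inequality,
$$\mathbb Ez=0,\quad \|z\|_8\le C\beta,\quad c\chi\le\mathbb E\rho\le\|\rho\|_8\le C\chi,\quad \|P-1\|_8\le C(\beta+\chi)\le C\sqrt\chi.\tag{3.1}$$

### 3.2 Negative moments

**Lemma 3.1.** Assume that all quadrics below are normalized.

(i) If $P$ has spread at least $d\in\{1,\dots,5\}$ and $0\le\gamma<d/2$, then $\mathbb EP^{-\gamma}\le C$.

(ii) Let $P_1,P_2,P_3$ have spreads at least $1,2,3$, respectively. If $0\le\gamma_i<1/2$ and $\|S'\|_F\le1$, then
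$$\mathbb E\big[(1+|S'v|^2)P_1^{-\gamma_1}P_2^{-\gamma_2}P_3^{-\gamma_3}\big]\le C.$$

(iii) A product of at most three quadrics, raised to powers in $[-2,2]$, has expectation at least $c$.

*Proof.* Constant quadrics equal 1 and can be ignored. Let $P$ be nonconstant with spread at least $d$. In suitable orthonormal coordinates $\xi$ of $v$,
$$P=c_0+\sum_is_i^2(\xi_i-a_i)^2,\qquad c_0\ge0.$$
The numbers $ds_i^2/\chi$ lie in $[0,1]$ and sum to $d$. They therefore form a convex combination of indicator vectors of $d$-element sets $I$. So $P$ is a convex combination of the quadrics
$$P_I=c_0+(\chi/d)\,|\xi_I-a_I|^2.$$
Since $P\mapsto\bar P$ is linear, $P$ is also a convex combination of the quadrics $P_I/\bar P_I$. Using $|a_I|\le|\xi_I|+|\xi_I-a_I|$, we get
$$\frac{P_I}{\bar P_I}\ge\min\Big\{1,\frac{|\xi_I-a_I|^2}{d+|a_I|^2}\Big\}\ge c\,\frac{\min\{1,|\xi_I-a_I|\}^2}{(1+|\xi_I|)^2}.\tag{3.2}$$
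By convexity of $x^{-\gamma}$, it suffices to prove (i) and (ii) with each quadric replaced by a function of the form on the right of (3.2).

For (i), the resulting expectation is at most
$$C\int_{\mathbb R^d}\min\{1,|x-a_I|\}^{-2\gamma}(1+|x|)^{-15}\,dx\le C.$$

For (ii), we may also replace $|S'v|^2$ by $\langle w,v\rangle^2$ for a unit vector $w$. The three functions from (3.2) depend on projections onto subspaces $L_1,L_2,L_3$ of dimensions $1,2,3$. Together with $w$, these span a space $L$ of dimension at most 7.

Choose orthonormal vectors $w_i\in L_i$ successively, and extend them to an orthonormal basis of $L$. In these coordinates the expectation is at most
$$C\int_L\prod_{i=1}^3\min\{1,|x_i-b_i|\}^{-2\gamma_i}\,(1+|x|)^{-15}\,dx$$
for some numbers $b_i$. We have $(1+|x|)^{-15}\le\prod_i(1+|x_i|)^{-2}$, so this is at most a product of uniformly bounded one-dimensional integrals.

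For (iii), part (i) and (3.1) give $\mathbb E|\log P|\le C$. Apply Jensen's inequality to the logarithm of the product. $\square$

### 3.3 Three substitutes for integration by parts

Define
$$\mathcal AP=\frac{\langle v,\nabla P\rangle}P,\qquad \mathcal LP=\frac{\operatorname{tr}\nabla^2P}P,\qquad \mathcal GP=\frac{|\nabla P|^2}{P^2}.$$
For a normalized quadric, $\mathcal AP=2(\rho+z)/P$ and $\mathcal LP=2\chi/P$.

**Lemma 3.2.** Let $P,P',P''$ be quadrics.

(i) If $P$ has spread at least 5, then $\mathbb E\mathcal LP+\mathbb E|\mathcal AP|\le C$ and
$$c\,\mathbb E\mathcal LP\le\mathbb E\mathcal AP+C\,\mathbb E\mathcal GP.$$

(ii) If $P'$ has spread at least 5 and $\omega=P/P'$, then
$$\mathbb E[\omega\mathcal AP]\le C\,\mathbb E[\omega(\mathcal LP+\mathcal LP')].$$

(iii) Let $P',P''$ have spreads at least $2,3$, respectively. Fix $0<\varepsilon\le1/10$ and put
$$\omega=P^{1/2+\varepsilon}(P')^{-1/2+\varepsilon}(P'')^{-2\varepsilon}.$$
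Then
$$c\,\mathbb E[\omega\mathcal LP]\le\mathbb E[\omega\mathcal AP]+C\,\mathbb E[\omega(\mathcal LP'+\mathcal LP'')].$$

In (ii) and (iii) we also have $\mathbb E[\omega|\mathcal AP|]\le C\,\mathbb E\omega$.

*Proof.* All claims are invariant under scaling, so we normalize the quadrics. Let $\chi',\chi''$ be the parameters of $P',P''$. The case $\chi=0$ is trivial.

(i) Lemma 3.1(i) gives $\|1/P\|_2\le C$. This yields $\mathbb E\mathcal LP\le C\chi$ and $\mathbb E|\mathcal AP|\le C$. By the Cauchy–Schwarz inequality and (3.1),
$$\mathbb E[\rho/P]\ge(\mathbb E\rho)^2/\mathbb E[\rho P]\ge c\chi.$$
Since $\mathbb Ez=0$,
$$|\mathbb E[z/P]|=|\mathbb E[z(1-P)/P]|\le\|z\|_4\|1-P\|_4\|1/P\|_2\le C\beta(\beta+\chi).$$
As $\chi\le1$, the arithmetic–geometric mean inequality gives $\mathbb E\mathcal AP\ge c\chi-C\beta^2$. Finally,
$$2\beta=|\mathbb E\nabla P|\le\|P\|_2\,(\mathbb E\mathcal GP)^{1/2}.$$

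(ii) Here $\omega\mathcal AP=2(\rho+z)/P'$, whose absolute value has bounded expectation. The estimates used in (i) give
$$\mathbb E[\omega\mathcal AP]\le C\chi+C\sqrt{\chi\chi'}\le C(\chi+\chi').$$
Lemma 3.1(iii) gives $\mathbb E[\omega\mathcal LP]\ge c\chi$, $\mathbb E[\omega\mathcal LP']\ge c\chi'$ and $\mathbb E\omega\ge c$.

(iii) Put $W=(P')^{-1/2+\varepsilon}(P'')^{-2\varepsilon}$. Then
$$W\le1+(P')^{-3/5}+(P'')^{-3/5},\qquad 1/W\le1+P'+P''.$$
Lemma 3.1(i), with $d=2$ and $\gamma=9/10$, gives $\|W\|_{3/2}\le C$. By (3.1), $\|1/W\|_8\le C$.

Let $g(Y)=|Y|^{2\varepsilon-1}Y$, with $g(0)=0$. Then
$$\omega\mathcal AP=2W\langle Z,g(y+Z)\rangle.$$
Hölder's inequality bounds the expectation of its absolute value by $C$. Also $\mathbb E\omega\ge c$ by Lemma 3.1(iii).

The Jacobian of $g$ at $Y\ne0$ is at least $2\varepsilon|Y|^{2\varepsilon-1}I$. Integrating along the segment from $y$ to $y+Z$, we obtain
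$$\langle Z,g(y+Z)-g(y)\rangle\ge\frac{2\varepsilon\rho}{1+|Z|}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{W\rho}{1+|Z|}\ge\frac{(\mathbb E\rho)^2}{\mathbb E[\rho(1+|Z|)/W]}\ge c\chi.\tag{3.3}$$

It remains to estimate the term containing $g(y)$. Distinguishing whether both $P'$ and $P''$ lie within $1/2$ of 1, we see that
$$|W-1|\le C(1+W)\big(|P'-1|+|P''-1|\big).$$
Since $\mathbb EZ=0$ and $|g(y)|\le1$, Hölder's inequality with exponents $3/2,6,6$ gives
$$|\mathbb E[W\langle Z,g(y)\rangle]|=|\mathbb E[(W-1)\langle Z,g(y)\rangle]|\le C\sqrt{\chi(\chi'+\chi'')}.$$
Together with (3.3), this implies
$$\mathbb E[\omega\mathcal AP]\ge c\chi-C(\chi'+\chi'').$$

Lemma 3.1(ii), with exponents $1/2-\varepsilon,\ 1/2-\varepsilon,\ 2\varepsilon$, gives $\mathbb E[\omega\mathcal LP]\le C\chi$. Lemma 3.1(iii) gives $\mathbb E[\omega(\mathcal LP'+\mathcal LP'')]\ge c(\chi'+\chi'')$. These three bounds prove the claim. $\square$

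## 4 Proof of Theorems 1.2 and 1.3

Let $v_j$ be the columns of $V$ and $q_j^T$ the rows of $Q$. We study the $l\times r$ matrix
$$A=(VQ)^T=\sum_{j=1}^nq_jv_j^T,\qquad\text{where }\ \sum_jq_jq_j^T=I_l.$$

### 4.1 Exact representation and large oversampling

**Lemma 4.1.** For $0<\eta\le1$,
$$\mathbb P\{\sigma_r(A)\le\eta\sqrt l\}\le C^l\eta^{2(p+1)/3}.$$

*Proof.* Fix $x$ with $|x|\ge1$. The variables $\langle v_j,x\rangle$ are independent, with densities at most $K$. By Theorem A.1, $Ax$ has density at most $C^l$. Hence
$$J=\int_{|x|\ge1}\exp\Big(-\frac{r|x|^2}2-\frac{|Ax|^2}{2\eta^2}\Big)dx$$
satisfies $\mathbb EJ\le(C\eta)^l(2\pi/r)^{r/2}$.

Let $\mathcal E$ be the event in the lemma and let $D=\det(I+A^TA/r)$. In the basis of right singular vectors of $A$, restrict the integral to $1\le x_r\le2$. On $\mathcal E$ this gives
$$J\ge e^{-4l}(2\pi/r)^{(r-1)/2}\eta^{r-1}D^{-1/2}.$$
Thus $\mathbb E[1_{\mathcal E}D^{-1/2}]\le C^l\eta^{p+1}$.

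A minor of $V$ of order $d$ has second moment at most $C^dd!$. To see this, write its square as the product of the squared distances of its columns from the spans of the preceding ones. Minors on different column sets are uncorrelated, since the columns are independent and centered. By the Cauchy–Binet formula and $Q^TQ=I$, the same second moment bound holds for minors of $A$. Therefore
$$\mathbb ED\le\sum_dr^{-d}\binom rd\binom ldC^dd!\le(1+C)^l.$$
Now apply Hölder's inequality in the form $\mathbb P(\mathcal E)\le(\mathbb E[1_{\mathcal E}D^{-1/2}])^{2/3}(\mathbb ED)^{1/3}$. $\square$

Letting $\eta\to0$ proves Theorem 1.2(i). Taking $\eta=1/t$ proves Theorem 1.2(iii), since $f\le\|V\|/\sigma_r(A)$ and $p+1\ge l/2$ there.

### 4.2 The coefficients of the characteristic polynomial

For $0\le k\le r$, let $P_k$ be the sum of the squared minors of $A$ of order $r-k$. Equivalently, $P_k=e_{r-k}(\lambda)$, where $e_d$ is the elementary symmetric polynomial and $\lambda$ lists the eigenvalues of $A^TA$. Thus $P_r=1$, and all these quantities are positive almost surely.

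Put $P_{r+1}=0$ and $t_k=P_{k+1}/P_k$. Newton's inequalities give
$$\|A^+\|_F^2=t_0\ge t_1\ge\dots\ge t_{r-1}=\|A\|_F^{-2}\ge t_r=0.\tag{4.1}$$
A subscript $j$ on $\mathcal A,\mathcal L,\mathcal G$ refers to the variable $v_j$.

**Lemma 4.2.** As a function of any one column $v_j$, the polynomial $P_k$ is almost surely a quadric of spread at least $k+1$. Moreover,
$$\sum_j\mathcal A_jP_k=2(r-k),\qquad \sum_j\mathcal L_jP_k=2(k+1)(p+k+1)t_k,\qquad \sum_j\mathcal G_jP_k\le4(k+1)t_k.$$

*Proof.* The case $k=r$ is trivial, so let $d=r-k\ge1$. Each minor is affine in $v_j$, because $q_jv_j^T$ has rank at most one. So $P_k$ is a quadric.

Rotate $q_j$ onto the first coordinate axis. Then $A^TA=H+xx^T$ with $x=x_0+|q_j|v_j$, where $H\succeq0$ and $x_0$ do not depend on $v_j$. In an eigenbasis of $H$, with eigenvalues $h$,
$$P_k=e_d(h)+\sum_ie_{d-1}(h_{-i})\,x_i^2.$$
Here $h_{-i}$ omits the $i$th entry. Each coefficient $e_{d-1}(h_{-i})$ is at most $e_{d-1}(h)$, and their sum is $(k+1)e_{d-1}(h)$. This proves the claim about spread.

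The first identity is Euler's identity for a homogeneous polynomial. Since $\sum_jq_jq_j^T=I$, the other two sums can be computed by differentiating in the entries of $A$.

The Laplacian of a squared minor is twice the sum of its squared cofactors. Each minor of order $d-1$ occurs as a cofactor $(r-d+1)(l-d+1)$ times. This proves the second identity.

Finally, $\lambda_ie_{d-1}(\lambda_{-i})\le e_d(\lambda)$, so
$$\|\nabla_AP_k\|_F^2=4\sum_i\lambda_ie_{d-1}(\lambda_{-i})^2\le4(k+1)P_kP_{k+1}.\qquad\square$$

Below we apply Lemma 3.2 to $v_j$, conditionally on the other columns, and then sum over $j$ using Lemma 4.2. By (4.1), each weight $\omega$ that we use is at most $1+\|A\|_F^2$, which is integrable. The absolute bounds in Lemma 3.2 therefore justify summing the signed expectations $\mathbb E[\omega\mathcal A_jP_k]$.

### 4.3 Detailed estimates for the pseudo-inverse

Put $\tau=r/(p+1)$ and $u_k=t_k/\tau$. Fix $0<\varepsilon\le1/10$ and write
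$$\alpha=\tfrac12+\varepsilon,\qquad\gamma=\tfrac12-3\varepsilon .$$

**Theorem 4.1.** We have $\mathbb Eu_0^\gamma\le C$ and $\mathbb Eu_0^{-1}\le C$. There is also an integer $k_0=k_0(K)\ge4$ such that
$$(k+1)\,\mathbb Et_k\le\frac{Cr}{p+k+1}\qquad(k_0\le k<r).\tag{4.2}$$

*Proof.* **Step 1: large $k$.** For $4\le k<r$, Lemma 3.2(i) shows that $\mathbb Et_k<\infty$ and
$$c(k+1)(p+k+1)\,\mathbb Et_k\le2r+C(k+1)\,\mathbb Et_k.$$
These constants do not depend on $k$. For $k$ at least a suitable $k_0$, the last term is at most half the left side. This proves (4.2).

From now on $k\le k_0$, and constants may depend on $k_0$.

**Step 2: a starting index.** Let $k_*=\min\{k_0,r-1\}$. We claim that
$$\mathbb Eu_{k_*}^\gamma\le C,\qquad\mathbb Eu_{k_*}^{-1}\le C.\tag{4.3}$$

Suppose $r>k_0$. The first bound follows from (4.2). For the second, apply Lemma 3.2(ii) to $P_{k_0}$ and $P_{k_0+1}$, so that $\omega=1/t_{k_0}$. We obtain
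$$2(r-k_0)\,\mathbb E\frac1{t_{k_0}}\le C(p+1)\,\mathbb E\frac{t_{k_0}+t_{k_0+1}}{t_{k_0}}\le C(p+1).$$
This suffices because $r-k_0\ge r/(k_0+1)$.

Suppose $r\le k_0$. Since $l\le r(p+1)$,
$$\mathbb Eu_{r-1}^{-1}=\tau\,\mathbb E\|A\|_F^2\le C\tau lr\le C.$$
Lemma 3.2(iii), with $P=P_{r-1}$ and $P'=P''=1$, gives $c\,rl\,\mathbb Et_{r-1}^{1-\alpha}\le\mathbb Et_{r-1}^{-\alpha}$. As $rl\tau\ge1$,
$$\mathbb Eu_{r-1}^{1-\alpha}\le C\,\mathbb Eu_{r-1}^{-\alpha}\le C.\tag{4.4}$$
This proves (4.3), since $\gamma<1-\alpha$.

By (4.1), it follows that $\mathbb Eu_k^{-1}\le C$ for all $k\le k_*$.

**Step 3: descent to $k=0$.** For $k<k_*$, apply Lemma 3.2(iii) to $P_k,P_{k+1},P_{k+2}$. The weight is $t_k^{-\alpha}t_{k+1}^{-2\varepsilon}$, a deterministic multiple of
$$\omega_k=u_k^{-\alpha}u_{k+1}^{-2\varepsilon}.$$
Summation gives
$$c(p+1)\,\mathbb E[\omega_kt_k]\le2r\,\mathbb E\omega_k+C(p+1)\,\mathbb E[\omega_k(t_{k+1}+t_{k+2})].$$
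By (4.1), $t_{k+2}\le t_{k+1}$ and $u_k^{\gamma-1}\le\omega_k\le u_{k+1}^{\gamma-1}$. Dividing by $r$, we get
$$\mathbb Eu_k^\gamma\le\mathbb E[\omega_ku_k]\le C\,\mathbb E\big[u_{k+1}^{\gamma-1}+u_{k+1}^\gamma\big]\le C\big(1+\mathbb Eu_{k+1}^\gamma\big).\tag{4.5}$$
Starting from (4.3), we reach $k=0$ in at most $k_0$ steps. $\square$

### 4.4 The dual theorem: end of the proof

We now pass from $\|A^+\|_F$ to $f_F$ without using a bound on $\|V\|$. Let $G=(A^TA)^{-1}$. Then
$$f_F^2=\sum_jv_j^TGv_j.$$

Fix $j$ and put $A_0=A-q_jv_j^T$. For a symmetric matrix $H$ and $v\ne0$, the number $v^T\operatorname{adj}(H)v$ equals $|v|^2$ times the determinant of the compression of $H$ to $v^\perp$. The matrices $A$ and $A_0$ agree on $v_j^\perp$. Hence
$$P_0\,v_j^TGv_j=v_j^T\operatorname{adj}(A_0^TA_0)\,v_j=|S'v_j|^2,$$
where $S'=\operatorname{adj}(A_0^TA_0)^{1/2}$ does not depend on $v_j$. Its size is controlled by
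$$\|S'\|_F^2=P_1\big|_{v_j=0}\le\bar P_1.$$

Suppose $r\ge2$. Let $\omega$ be the weight of Lemma 3.2(iii) for $P_0,P_1,P_2$, and let $\bar\omega$ be the same expression in $\bar P_0,\bar P_1,\bar P_2$. Write $\mathbb E_j$ for expectation over $v_j$. Parts (ii) and (iii) of Lemma 3.1 give, respectively,
$$\mathbb E_j[\omega\,v_j^TGv_j]\le C\,\bar\omega\,\frac{\bar P_1}{\bar P_0}\le C\,\mathbb E_j[\omega t_0].$$

Put $F=f_F^2/(n\tau)$. Summing over $j$ and using (4.5), we obtain
$$\mathbb E[Fu_0^{\gamma-1}]\le\mathbb E[\omega_0F]\le C\,\mathbb E[\omega_0u_0]\le C.$$
Considering the cases $F\le u_0$ and $F>u_0$ shows that $F^\gamma\le u_0^\gamma+Fu_0^{\gamma-1}$. Therefore $\mathbb EF^\gamma\le C$.

For $r=1$, use the quadrics $P_0,1,1$ and the bound (4.4). The same argument gives $\mathbb EF^{1-\alpha}\le C$.

Choosing $\varepsilon$ so that $2\gamma\ge\theta$ proves the moment bound in Theorem 1.2(ii). The bound on $\Delta$ follows from Markov's inequality and Theorem 1.1(i). $\square$

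### 4.5 Proof of Theorem 1.3

Constants in this proof may depend on $\delta$. By Lemma 4.1 with $Q=I_n$, and by Theorem 4.1, there are $c_1,c_2>0$ such that each of the events
$$\sigma_r(V)\ge c_1\sqrt n,\qquad t_0\ge2c_2\tau$$
has probability at least $1-\delta/3$. The first claim follows from $f_F\ge\sigma_r(V)\sqrt{t_0}$.

Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $G$. Then $P_k=P_0e_k(\mu)$, and
$$(k+1)e_{k+1}(\mu)=\sum_{|I|=k}\Big(\prod_{i\in I}\mu_i\Big)\sum_{i\notin I}\mu_i\ge e_k(\mu)(t_0-k\mu_1).$$
Thus $k\mu_1\ge t_0-(k+1)t_k$ for $k<r$. For $k\ge r$ we simply have $k\mu_1\ge t_0$.

Take $k=L(p+1)$ for a sufficiently large constant integer $L\ge k_0$. If $k<r$, then (4.2) shows that $(k+1)t_k\le c_2\tau$ with probability at least $1-\delta/3$. In either case $\mu_1\ge cr/(p+1)^2$ on the intersection of these events. There,
$$f\ge\max\Big\{\sigma_r(V)\sqrt{\mu_1},\ \frac{f_F}{\sqrt r}\Big\}\ge c\,\frac{\sqrt{n\max\{r,p+1\}}}{p+1}\ge c\,\frac{\sqrt{nl}}{p+1}.\qquad\square$$

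## 5 Conclusions

The dual theorem requires neither rotational invariance nor independent entries. For independent regular columns, all full-rank multipliers of a given size have the same order of $f_F$. This includes the multiplier that just selects the first $l$ columns.

Our result has three limitations.

- For Gaussian $V$, the matrix $VQ$ is Gaussian. Theorem 1.1 and the estimates of [HMT11, Section 10.1] then routinely give $f=O(\sqrt{nl}/(p+1))$ for all $p$. For regular columns and $1\ll p\ll r$, our upper and lower bounds on $f$ differ by a factor of order $\sqrt p$.
- The range $\theta<1$ is optimal for $p=0$, since $\mathbb Ef=\infty$ for Gaussian $V$ when $l=r<n$. We do not prove moment bounds of the optimal order for $\theta\ge1$ and small positive $p$.
- The constants are not explicit, and discrete column distributions are not covered.

## Appendix: Auxiliary results

**Theorem A.1** ([RV15, Theorem 1.1]). Suppose a random vector has independent coordinates with densities at most $K$. Then its orthogonal projection onto any $d$-dimensional subspace has density at most $(C_0K)^d$, where $C_0$ is an absolute constant.

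**Theorem A.2.** The following statements hold with absolute constants.

(i) Orthogonal projections of an isotropic log-concave vector are isotropic and log-concave. In dimension at most 7, such a vector has density at most $Ce^{-c|x|}$ (see [LV07, Section 5]).

(ii) If an $n\times n$ matrix has independent isotropic log-concave columns, then its norm is at most $C\sqrt n$ with probability at least $1-2e^{-c\sqrt n}$ [ALPT10].

Part (ii) extends to $r\times n$ matrices with $r\le n$ by appending independent Gaussian rows.
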